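# HEDGE AND FOLLOW-THE-LEADER CAN FOLLOW ARBITRARY DYNAMICS IN STRONGLY MONOTONE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the standard full-information no-regret algorithms reach the Nash equilibrium of a strongly monotone game. Gradient descent always does, and every no-regret algorithm does when the agents are weakly coupled. We show that, without weak coupling, Hedge, follow-the-leader, and their regularized, perturbed and optimistic variants can all fail. For any two such algorithms there is a smooth, strongly monotone two-agent game in which, with probability arbitrarily close to one, neither the play nor its time average approaches the equilibrium. The game can even be chosen so that the play follows an arbitrary prescribed differential equation. The cause is a property these algorithms share: their action in round $t+1$ is within $\gamma_t$ of optimal for the average past loss. We find the threshold at which this property obstructs convergence. A continuous algorithm with $\gamma_t=\mathcal O(\log^{-a}t)$ can converge in all strongly monotone games if and only if $a\le2$.

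## 1 INTRODUCTION

In an online convex game, agents repeatedly choose actions, and each suffers a loss that is convex in its own action and depends on the actions of the others. Strongly monotone games are the benchmark class for learning in this setting. They have a unique Nash equilibrium (Rosen, 1965), and gradient methods converge to it, even under noisy or bandit feedback (Mertikopoulos & Zhou, 2019; Bravo et al., 2018; Ba et al., 2021).

Anonymous (n.d.) asks how far this convergence depends on the algorithm. That paper proves that every no-regret algorithm converges in a time-average sense if $m>2L\sqrt{N-1}$. Here $m$ is the monotonicity parameter, $L$ measures the coupling, and $N$ is the number of agents. It also proves that $m>0$ suffices for gradient descent. This leaves out the classical algorithms that use the observed loss functions themselves: Hedge, follow-the-leader, and follow-the-regularized or perturbed-leader. These algorithms are *mean-based* (Braverman et al., 2018), meaning that they play actions whose cumulative loss is nearly minimal.

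Earlier results do not decide their behavior in strongly monotone games. On the positive side, averaged no-regret play converges in socially concave games (Even-Dar et al., 2009), and mean-based play converges in certain auctions (Deng et al., 2022). On the negative side, specially designed no-regret algorithms can sustain any coarse correlated equilibrium (Monnot & Piliouras, 2017), but this says nothing about a given algorithm. Regularized learning cycles in zero-sum games (Mertikopoulos et al., 2018), but those games are not strongly monotone and the time averages converge. Replicator dynamics can approximate arbitrary dynamical systems in general matrix games (Andrade et al., 2021), where no monotonicity is imposed.

The closest result is due to Ghosh (2026), who constructs strongly monotone games in which continuous best-response dynamics have an attracting periodic orbit. Those dynamics respond to the current profile rather than to the cumulative loss. We share with that work the idea of perturbing a family of periodic orbits.

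Our main result is that strong monotonicity places essentially no restriction on mean-based learning. Consider any two continuous mean-based algorithms whose optimality slack $\gamma_t$ satisfies $\sum_t\sqrt{\gamma_t}/t<\infty$. We construct a strongly monotone game in which these algorithms, run from their own initializations, stay at a fixed distance from the equilibrium (Theorem 1). More generally, we can prescribe a vector field and an initial point, and the play follows that vector field from that point with arbitrarily small total error (Theorem 2).

We then show that both ingredients of the failure are needed. A slack of order $1/\log^2t$ permits convergence in every strongly monotone game, so the exponent $2$ is sharp (Theorem 3). Also, all the algorithms above converge for every $m>0$ if the curvature of each agent's loss does not depend on the other agents (Theorem 4).

Section 2 defines the games and algorithms. Section 3 presents the negative results, Section 4 gives the sufficient conditions for convergence, and Section 5 concludes. The proofs are in the Appendix.

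## 2 PROBLEM DEFINITION

Each agent $i=1,\dots,N$ has a compact convex action set $\mathcal X_i$ and a differentiable loss $\mathcal C_i(x_i,x_{-i})$. Let $\mathcal X=\prod_i\mathcal X_i$ and $F(x)=(\nabla_i\mathcal C_i(x))_i$. The game is $m$-strongly monotone, where $m>0$, if

$$\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X. \tag{1}$$

Its unique Nash equilibrium $x^*$ is characterized by $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$.

After round $t$, agent $i$ observes the function $f_{i,t}=\mathcal C_i(\cdot,x_{-i,t})$. We drop the index $i$ when discussing one agent, and write $\bar f_t=\frac1t\sum_{u\le t}f_u$. An algorithm maps each history $(f_1,x_1,\dots,f_t,x_t)$ to a distribution for $x_{t+1}$. The agents randomize independently. An algorithm is **$\gamma$-mean-based** if, after every history,

$$\mathbb E\,\bar f_t(x_{t+1})-\min_{x}\bar f_t(x)\le\gamma_t . \tag{2}$$

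This is a version for continuous action sets of the definition of Braverman et al. (2018).

**Assumption 1.** *The algorithms are $\gamma$-mean-based, with $\sum_t\sqrt{\gamma_t}/t<\infty$.*

**Assumption 2.** *The algorithms are continuous: for each fixed $t$, the law of $x_{t+1}$ depends weakly continuously on the history, where losses carry the $C^1$ topology.*

Assumption 2 requires no uniformity in $t$. In Section 3, both assumptions are needed only for quadratic losses with Hessian between $I/2$ and $2I$ and with $|f|,\|\nabla f\|\le2$. On such losses, the following algorithms are continuous. The slacks are stated for an action set in $\mathbb R^d$ of diameter at most $1$.

| Algorithm | Choice of $x_{t+1}$ | $\gamma_t$ |
|---|---|---|
| Follow-the-leader | minimizes $\bar f_t$ | $0$ |
| Regularized leader | minimizes $t\eta_t\bar f_t+h$, with $h$ continuous and convex | $(\max h-\min h)/(t\eta_t)$ |
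| Perturbed leader | minimizes $t\eta_t\bar f_t+\langle\zeta,\cdot\rangle$, with $\zeta$ random | $\mathbb E\lVert\zeta\rVert/(t\eta_t)$ |
| Hedge | has density proportional to $e^{-t\eta_t\bar f_t}$ | $d/(t\eta_t)$ |

For the last row, dilation about the minimizer shows that $b^d\int e^{-b(\bar f_t-\min\bar f_t)}$ is nondecreasing in $b$. Taking the logarithmic derivative gives the bound. Optimistic variants, which count the last loss twice, add $\mathcal O(1/t)$ to the slack. Thus Assumption 1 holds whenever $\eta_t\ge t^{-c}$ for some $c<1$. This includes the usual no-regret tuning $\eta_t=t^{-1/2}$. Follow-the-leader itself has logarithmic regret on these losses (Hazan et al., 2007).

It matters that (2) refers to the true losses. By (1),

$$m\sum_{t\le T}\|x_t-x^*\|^2\le\sum_i\sum_{t\le T}\langle\nabla f_{i,t}(x_{i,t}),x_{i,t}-x_i^*\rangle .$$

Hence, as is well known, any algorithm with no regret on linear losses converges in time average if it is fed the *linearizations* of the losses. We ask what happens when it is fed the losses themselves.

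## 3 MEAN-BASED LEARNING NEED NOT CONVERGE TO A NASH EQUILIBRIUM

In this section two agents share an action set $X\subset\mathbb R^d$, with $d\ge2$. The set $X$ is any convex body. We choose units so that its diameter is at most $1$, and let $R$ be the radius of a ball contained in it. Put $\Omega=\{s:\operatorname{dist}(s,X)\le1\}$. The norm $\|\cdot\|_{C^k}$ is the largest operator norm on $\Omega$ of a derivative of order at most $k$.

### 3.1 PERTURBED COORDINATION GAMES

Let $H$ be a smooth field of symmetric matrices and $P$ a smooth vector field on $\Omega$. We consider the symmetric game $\mathcal C_1=\mathcal C(x_1,x_2)$, $\mathcal C_2=\mathcal C(x_2,x_1)$, where

$$\mathcal C(x,y)=\tfrac12(x-y)^\top H(y)(x-y)+\langle P(y),x-y\rangle . \tag{3}$$

The case $H=I$, $P=0$ is the *coordination game*. The first lemma identifies an open set of curvatures $H$ for which (3) is strongly monotone.

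**Lemma 1.** *Suppose that $0\in X$, that $0<\epsilon\le1/100$, and that $\|H(s)-(I-\epsilon ss^\top)\|_{C^2}\le\epsilon/4$. Suppose that $DP(s)$ is the sum of a constant skew-symmetric matrix and a symmetric matrix $S(s)$ with $mI\preceq S(s)\preceq I/4$. Then the game (3) is $m$-strongly monotone.*

The proof is in Appendix 6.1. Next we describe mean-based play. Let $\ell_t$ be the minimizer over $\mathbb R^d$ of the quadratic function $\bar f_{1,t}$.

**Lemma 2.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $M$ be a smooth field of symmetric matrices and $g$ a smooth vector field such that*

$$\|M-I\|_{C^2}\le\kappa,\qquad\|g\|_{C^1}\le\kappa,\qquad s+g(s)\in X\ \text{ for all }s\in X .$$

*Consider the game (3) with $H=M+DM[g]$ and $P=-Mg$. Under Assumption 1, we have $\ell_t\in\Omega$ and*

$$\ell_{t+1}=\ell_t+\frac{g(\ell_t)}{t+1}+\xi_t,\qquad
\mathbb E\sum_{t\ge T}\Big(\|\xi_t\|+\sum_{i=1}^2\frac{\|x_{i,t+1}-\ell_t\|}{t+1}\Big)\le\delta_T , \tag{4}$$

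*where $\delta_T\to0$ is a finite sequence that depends only on $\gamma$.*

The proof is in Appendix 6.2. It is classical that such processes track a differential equation in the time $\log t$ (Benaïm, 1999; Viossat & Zapechelnyuk, 2013). The point here is that the equation is exactly $\dot s=g(s)$, and that the error bound is uniform over the games.

Thus the agents follow $g=-M^{-1}P$ rather than $-P$. Monotonicity does not restrict a constant rotation in $P$, and a position-dependent $M$ can convert this rotation into motion in any other direction. To make this precise, write

$$s=(z,p)\in\mathbb R^{d-2}\times\mathbb R^2,\qquad q(s)=(z,r)\in\mathbb R^{d-1},\qquad r=\|p\| .$$

**Lemma 3.** *Suppose that $X$ contains the ball of radius $R/2$ about the origin. Let $r_0>0$, and let $V$ be a smooth vector field on $\mathbb R^{d-1}$ with $V(q)=-q$ for $\|q\|\ge R/4$. For every small $\epsilon>0$ there are $M$ and $g$ satisfying the hypotheses of Lemma 2, whose game $G_\epsilon$ has the following properties.*

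1. *$G_\epsilon$ is $\epsilon^3$-strongly monotone, and its equilibrium is $(0,0)$.*
2. *$G_\epsilon$ depends continuously on $\epsilon$ in $C^2$. As $\epsilon\to0$, it tends to the coordination game and $g\to0$.*
3. *Wherever $\|p\|\ge r_0$, we have $Dq(s)\,g(s)=\sigma(s)V(q(s))$. Here $\epsilon^3\le\sigma\le1$, and $\sigma(s)=\epsilon^3$ for $\|s\|\le R/4$.*

The proof is in Appendix 6.3.

### 3.2 NON-CONVERGENCE AND ARBITRARY DYNAMICS

An algorithm may behave arbitrarily in its early rounds, and might use them to move to the equilibrium. We prevent this by taking $\epsilon$ so small that the early rounds look like the coordination game. By the time the perturbation matters, too little slack remains to change course.

**Theorem 1.** *Let the two algorithms satisfy Assumptions 1 and 2, and let $\beta\in(0,1)$. There is a strongly monotone game (3), arbitrarily close in $C^2$ to the coordination game, in which with probability at least $1-\beta$ both agents satisfy*

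$$\lim_{T\to\infty}\frac1T\sum_{t\le T}\|x_{i,t}-x_i^*\|^2=\frac{R^2}{64},\qquad
\liminf_{T\to\infty}\Big\|\frac1T\sum_{t\le T}x_{i,t}-x_i^*\Big\|\ge\frac R{10}.$$

**Theorem 2.** *Let $d\ge3$, let the two algorithms satisfy Assumptions 1 and 2, and let $\beta\in(0,1)$. Let $v$ be any smooth, compactly supported vector field on $\mathbb R^{d-2}$, and let $z^\circ\in\mathbb R^{d-2}$.*

*There are a strongly monotone game (3), an affine map $\pi:\mathbb R^d\to\mathbb R^{d-2}$, and a constant $\sigma\in(0,1)$ with the following property. With probability at least $1-\beta$, there is a round $t_0\ge1/\beta$ such that $z_t=\pi(\ell_t)$ satisfies*

$$\|z_{t_0}-z^\circ\|\le\beta,\qquad\sum_{t\ge t_0}\Big\|z_{t+1}-z_t-\frac{\sigma}{t+1}\,v(z_t)\Big\|\le\beta . \tag{5}$$

*Moreover, $\frac1T\sum_{t\le T}\|x_{i,t+1}-\ell_t\|\to0$ almost surely for both agents.*

The proofs are in Appendices 6.4–6.6.

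**Remark 1.** Inequality (5) says that the play runs Euler's method for $\dot z=v(z)$ in the time $\sigma\log t$. Its error is at most $\beta$ in total over the infinite future. If $z^\circ$ lies in the basin of an attractor and $\beta$ is small, then $z_t$ converges to that attractor (Benaïm, 1999, Section 6). So knotted cycles, invariant tori and strange attractors can all attract Hedge in strongly monotone games. In the same games, Hedge converges to the equilibrium in time average if it discards everything except the gradients.

**Remark 2.** The game depends on the algorithms. This is unavoidable, since follow-the-leader started at $x^*$ stays there. The proof does give a single game for any finite list of pairs of algorithms, and it extends to $N>2$ by adding agents who do not interact. The parameter $m$ is small, as it must be by the theorem of Anonymous (n.d.). Assumption 2 is used only to ensure that $\ell_T$ is not already near $\{p=0\}$ at one fixed round $T$.

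## 4 SUFFICIENT CONDITIONS FOR CONVERGENCE OF MEAN-BASED ALGORITHMS

We return to $N$ agents. In this section, $\mathcal X$ has diameter at most $D$, and $F$ is $L_1$-Lipschitz with $\|F\|\le B$.

### 4.1 A CONDITION ON THE ALGORITHM

Let $\lambda_t=\log^{-2}(t+2)$ and $\eta_t=t^{-1/2}$. Each agent starts at a fixed action $x_1$ and updates

$$x_{t+1}=\mathcal P_{K_t}\big(x_t-\eta_t[\nabla f_t(x_t)+\lambda_t(x_t-x_1)]\big),\qquad
K_t=\{x\in\mathcal X_i:\bar f_t(x)\le\min\bar f_t+C_0\lambda_t\}, \tag{6}$$

where $\mathcal P$ denotes Euclidean projection. This is iterative Tikhonov regularization (Bakushinskii & Polyak, 1974), confined to the nearly optimal actions.

**Theorem 3.** *There is a constant $C_0=C_0(L_1,B,D)$ for which algorithm (6) has the following properties.*

1. *It is continuous and $C_0\lambda_t$-mean-based.*
2. *Its regret is $\mathcal O(T/\log^2T)$ on all convex losses with gradients bounded by $B$.*
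3. *If all agents use it in an $m$-strongly monotone game, then $\|x_t-x^*\|\le D\lambda_t/m+\mathcal O(t^{-1/4})$.*

The proof is in Appendix 6.7. The games of Theorem 1 can be taken to have $L_1,B\le3$, and a slack $\mathcal O(\log^{-a}t)$ satisfies Assumption 1 whenever $a>2$. This gives the exact threshold.

**Corollary 1.** *Let $X$ be as in Section 3 and let $a>0$. There is a continuous $\mathcal O(\log^{-a}t)$-mean-based algorithm whose self-play converges almost surely in time average in every strongly monotone game on $X\times X$ with $L_1,B\le3$ if and only if $a\le2$.*

### 4.2 A CONDITION ON THE GAME

In (3), the Hessian of an agent's loss depends on the opponent's action. Without this dependence, no lower bound on $m$ is needed.

**Theorem 4.** *Let the game be strongly monotone, with losses of the form*

$$\mathcal C_i(x)=\varphi_i(x_i)+\langle x_i,w_i(x_{-i})\rangle+c_i(x_{-i}).$$

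*Under Assumption 1, $\frac1T\sum_{t\le T}\|x_t-x^*\|^2\to0$ almost surely.*

The proof is in Appendix 6.8. The theorem covers all strongly monotone quadratic games, such as the Cournot and pricing examples of Anonymous (n.d.). Ghosh (2026) proves a related statement for best-response dynamics with bilinear interactions.

## 5 CONCLUSION

Strong monotonicity guarantees convergence for no-regret algorithms that linearize their losses. It does not do so for algorithms that stay close to the best action in hindsight, whose play can follow any prescribed smooth dynamics. Convergence is restored if the algorithm allows itself a slack of order $1/\log^2t$, or if each agent's curvature is independent of the others. We have not determined whether Assumption 2 can be removed, or whether failure is possible for two agents with scalar actions.

## REFERENCES

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

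Anonymous. No-regret learning in strongly monotone games converges to a Nash equilibrium. Manuscript under double-blind review, n.d.

W. Ba, T. Lin, J. Zhang, and Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856, 2021.

A. B. Bakushinskii and B. T. Polyak. On the solution of variational inequalities. *Soviet Mathematics Doklady*, 15, 1974.

M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1999.

M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. In *EC*, 2018.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. In *NeurIPS*, 2018.

X. Deng, X. Hu, T. Lin, and W. Zheng. Nash convergence of mean-based learning algorithms in first price auctions. In *The Web Conference*, 2022.

E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

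A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. In *SODA*, 2018.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019.

B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32, 2017.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33, 1965.

Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. *Journal of Economic Theory*, 148, 2013.

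M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## 6 APPENDIX

### 6.1 PROOF OF LEMMA 1

Let $x,y\in X$ and $w=x-y$, so that $\|w\|\le1$. We have $F(x,y)=(H(y)w+P(y),\,-H(x)w+P(x))$. The quadratic form of $DF(x,y)$ in a direction $(a,b)$ is $Q_1+Q_2+Q_3$, where

$$\begin{aligned}
Q_1&=a^\top H(y)(a-b)-b^\top H(x)(a-b),\\
Q_2&=a^\top DH(y)[b]\,w-b^\top DH(x)[a]\,w,\\
Q_3&=a^\top DP(y)\,b+b^\top DP(x)\,a .
\end{aligned}$$

Write $a=\mu+\nu$ and $b=\mu-\nu$. On $X$ we have $\|s\|\le1$, so $H\succeq(1-\frac54\epsilon)I$ and $\|DH\|\le\frac94\epsilon$. Therefore

$$Q_1=2\nu^\top(H(x)+H(y))\nu+2\mu^\top(H(y)-H(x))\nu\ge(4-5\epsilon)\|\nu\|^2-\tfrac92\epsilon\|w\|\|\mu\|\|\nu\| .$$

The part of $Q_2$ that is quadratic in $\mu$ equals

$$\mu^\top\big(DH(y)-DH(x)\big)[\mu]\,w=-\int_0^1\mu^\top D^2H(y+\tau w)[w,\mu]\,w\,d\tau .$$

For $H=I-\epsilon ss^\top$, this is $\epsilon(\|\mu\|^2\|w\|^2+\langle\mu,w\rangle^2)$. By the $C^2$ hypothesis it is at least $\frac34\epsilon\|\mu\|^2\|w\|^2$ in general. The rest of $Q_2$ consists of four mixed terms and two terms quadratic in $\nu$. Hence

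$$Q_2\ge\tfrac34\epsilon\|\mu\|^2\|w\|^2-9\epsilon\|w\|\|\mu\|\|\nu\|-5\epsilon\|\nu\|^2 .$$

Since $14\|w\|\|\mu\|\|\nu\|\le\frac34\|w\|^2\|\mu\|^2+66\|\nu\|^2$, we obtain $Q_1+Q_2\ge(4-76\epsilon)\|\nu\|^2\ge3\|\nu\|^2$.

The constant skew-symmetric part of $DP$ cancels in $Q_3$. With $\Sigma=S(x)+S(y)$,

$$Q_3=\mu^\top\Sigma\mu-\nu^\top\Sigma\nu\ge2m\|\mu\|^2-\tfrac12\|\nu\|^2 .$$

As $m\le1/4$, the total is at least $2m(\|\mu\|^2+\|\nu\|^2)=m(\|a\|^2+\|b\|^2)$. Integrating along segments gives (1). □

### 6.2 PROOF OF LEMMA 2

All implied constants in this proof are absolute. The hypotheses give $\|H-I\|_{C^1}=\mathcal O(\kappa)$.

Let $j$ denote the opponent of $i$. The Hessian of $\bar f_{i,t}$ is $A_{i,t}=\frac1t\sum_{u\le t}H(x_{j,u})$, which lies between $I/2$ and $2I$ for small $\kappa$. Let $\ell_{i,t}$ and $\ell^X_{i,t}$ be the minimizers of $\bar f_{i,t}$ over $\mathbb R^d$ and over $X$, so that $\ell_t=\ell_{1,t}$. At the average of $x_{j,1},\dots,x_{j,t}$, the gradient of $\bar f_{i,t}$ is $\mathcal O(\kappa)$. Hence $\ell_{i,t}\in\Omega$.

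Put $\alpha_t=1/(t+1)$ and define

$$\begin{aligned}
\Delta_t&=\|\ell_{1,t}-\ell_{2,t}\|, &
b_t&=\textstyle\sum_i\|A_{i,t}-M(\ell_{i,t})\|,\\
h_t&=\textstyle\sum_i\operatorname{dist}(\ell_{i,t},X), &
e_t&=\textstyle\sum_i\|x_{i,t+1}-\ell^X_{i,t}\|,\\
W_t&=\Delta_t+b_t+6h_t, &
Z_t&=W_t+e_t+\alpha_t .
\end{aligned}$$

All these quantities are $\mathcal O(1)$. Strong convexity gives $\bar f_{i,t}(x)-\min_X\bar f_{i,t}\ge\frac14\|x-\ell^X_{i,t}\|^2$ on $X$. So (2) and Jensen's inequality give $\mathbb Ee_t\le4\sqrt{\gamma_t}$.

The point $\ell^X_{i,t}$ is the projection of $\ell_{i,t}$ onto $X$ in the norm defined by $A_{i,t}$. Thus $\|\ell^X_{i,t}-\ell_{i,t}\|\le2\operatorname{dist}(\ell_{i,t},X)$, and

$$\textstyle\sum_i\|x_{i,t+1}-\ell_{i,t}\|\le e_t+2h_t . \tag{7}$$

In particular, the four points $x_{1,t+1},x_{2,t+1},\ell_{1,t},\ell_{2,t}$ are within $Z_t$ of each other.

**The update of the leaders.** Let $y=x_{j,t+1}$. Since $\nabla\bar f_{i,t+1}(\ell_{i,t})=\alpha_t\nabla f_{i,t+1}(\ell_{i,t})$, we have

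$$\ell_{i,t+1}=\ell_{i,t}+\alpha_tA_{i,t+1}^{-1}\big[H(y)(y-\ell_{i,t})+M(y)g(y)\big].$$

Now $H(y)-A_{i,t+1}=\mathcal O(\kappa)$, $M(y)-A_{i,t+1}=\mathcal O(Z_t)$, and $\|g\|\le\kappa$. It follows that

$$\begin{aligned}
\ell_{i,t+1}&=(1-\alpha_t)\ell_{i,t}+\alpha_t(y+g(y))+\mathcal O(\kappa\alpha_tZ_t)\\
&=\ell_{i,t}+\alpha_tg(\ell_{i,t})+\mathcal O(\alpha_tZ_t).
\end{aligned} \tag{8}$$

**Contraction of $W_t$.** The distance to $X$ is a convex function, and $y+g(y)\in X$. So (8) gives

$$h_{t+1}\le(1-\alpha_t)h_t+\mathcal O(\kappa\alpha_tZ_t).$$

Subtract the first line of (8) for the two agents. Using (7), $\alpha_t\le1/2$, and the fact that $g$ is $\kappa$-Lipschitz, we get

$$\Delta_{t+1}\le(1-2\alpha_t)\Delta_t+\alpha_t(e_t+2h_t)+\mathcal O(\kappa\alpha_tZ_t).$$

By the second line of (8), Taylor's formula, and the identity $DM[g]=H-M$,

$$M(\ell_{i,t+1})=(1-\alpha_t)M(\ell_{i,t})+\alpha_tH(\ell_{i,t})+\mathcal O(\kappa\alpha_tZ_t).$$

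Comparing this with $A_{i,t+1}=(1-\alpha_t)A_{i,t}+\alpha_tH(y)$ gives

$$b_{t+1}\le(1-\alpha_t)b_t+\mathcal O(\kappa\alpha_tZ_t).$$

Combining the three bounds, and taking $\kappa$ small, yields

$$W_{t+1}\le(1-\tfrac23\alpha_t)W_t+\alpha_te_t+\mathcal O(\kappa\alpha_tZ_t)\le(1-\tfrac12\alpha_t)W_t+2\alpha_t(e_t+\alpha_t).$$

Hence $\mathbb EW_t\le\bar W_t$, where $\bar W_1$ is an absolute constant and

$$\bar W_{t+1}=(1-\tfrac12\alpha_t)\bar W_t+2\alpha_t(4\sqrt{\gamma_t}+\alpha_t).$$

The last term is summable by Assumption 1, so telescoping gives $\sum_t\alpha_t\bar W_t<\infty$. Thus $\alpha_t\mathbb EZ_t$ is dominated by a summable sequence that depends only on $\gamma$. By (7) and (8), the summand in (4) is $\mathcal O(\alpha_tZ_t)$. □

### 6.3 PROOF OF LEMMA 3

Let $Js=(0,p^\perp)$, where $p^\perp$ is $p$ rotated by a right angle. Then $J$ is skew-symmetric, $\|Js\|=\|p\|$, and $Dq(s)Js=0$ for $p\ne0$. Write $V=(V_z,V_r)$, and for $p\ne0$ define

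$$\hat V(s)=\big(V_z(q(s)),\ V_r(q(s))\,p/\|p\|\big).$$

Then $\hat V\perp Js$ and $Dq\,\hat V=V(q)$. Also, $\hat V(s)=-s$ for $\|s\|\ge R/4$.

Choose two smooth functions. The function $\psi=\psi(\|s\|)$ is nondecreasing, vanishes for $\|s\|\le R/4$, and equals $4/R$ for $\|s\|\ge R/3$. The function $\chi=\chi(\|p\|)$ vanishes for $\|p\|\le r_0/2$ and equals $1$ for $\|p\|\ge r_0$. Define

$$\begin{aligned}
k&=\chi\,\|p\|^{-2}\big[(1+\epsilon\|s\|^2)s+\hat V\big],\\
M^{-1}&=I+\epsilon ss^\top-\epsilon^2\big[k(Js)^\top+(Js)k^\top\big],\\
P&=\epsilon\big[Js+(\epsilon^2+\psi)s\big],\qquad g=-M^{-1}P .
\end{aligned}$$

These fields are smooth in $(s,\epsilon)$ for small $\epsilon$. With constants depending on $V$, $r_0$ and $R$, we have $M=I-\epsilon ss^\top+\mathcal O(\epsilon^2)$ in $C^3$, and $g=\mathcal O(\epsilon)$ in $C^2$. Therefore

$$H=M+DM[g]=I-\epsilon ss^\top+\mathcal O(\epsilon^2)\quad\text{in }C^2 .$$

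This proves property 2 and the norm bounds required in Lemmas 1 and 2.

Next, $DP=\epsilon J+S$, where $S=\epsilon[(\epsilon^2+\psi)I+\psi'ss^\top/\|s\|]$ satisfies $\epsilon^3I\preceq S\preceq\mathcal O(\epsilon)I$. Lemma 1 and $P(0)=0$ give property 1.

We now check that $s+g(s)\in X$ for $s\in X$. If $\|s\|\le R/3$, then $\|s+g(s)\|\le R/2$ for small $\epsilon$. Otherwise $g(s)=-(4\epsilon/R)s+\epsilon y$, where $\|y\|\le\|Js\|+\mathcal O(\epsilon)\le2$. Then $s+g(s)$ is a convex combination of $s$ and $Ry/4$, and both points lie in $X$.

Finally, $s$ and $k$ are orthogonal to $Js$, so

$$M^{-1}Js=Js-\epsilon^2\|p\|^2k,\qquad M^{-1}s=(1+\epsilon\|s\|^2)s-\epsilon^2\langle k,s\rangle Js .$$

Where $\chi=1$, it follows that $g$ equals $\epsilon^3\hat V-\epsilon\psi(1+\epsilon\|s\|^2)s$ plus a multiple of $Js$. Since $\hat V=-s$ wherever $\psi\ne0$, property 3 holds with $\sigma=\epsilon^3+\epsilon\psi(1+\epsilon\|s\|^2)$. □

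### 6.4 AN AUXILIARY LEMMA

A *$\delta$-orbit* of $V$ is an absolutely continuous path $q(\tau)$, on a finite or infinite interval starting at $0$, such that $\int\|\dot q-V(q)\|\,d\tau\le\delta$.

**Lemma 4.** *Let the algorithms satisfy Assumptions 1 and 2, and let $\beta\in(0,1)$. One can choose an origin as in Lemma 3, and a number $r_1>0$, with the following property.*

*Let $V$ be as in Lemma 3. Let $r_0,\delta>0$ be such that every $\delta$-orbit starting in $K=\{q:\|q\|\le2,\ r\ge r_1\}$ stays in $\{r\ge r_0\}$. Then there is $T\ge1/\delta$ such that, for all small $\epsilon$, the following statements hold in $G_\epsilon$ with probability at least $1-\beta$. Here $q_t=q(\ell_t)$ and $\theta_t=\sigma(\ell_t)/(t+1)$.*

1. *For $t\ge T$ we have $\|q_{t+1}-q_t\|\le\delta$ and $q_{t+1}=q_t+\theta_tV(q_t)+\zeta_t$, where $\sum_{t\ge T}\|\zeta_t\|\le\delta$.*
2. *The polygon that starts at $q_T$ and travels from $q_t$ to $q_{t+1}$ in time $\theta_t$ is a $\delta$-orbit on $[0,\infty)$ starting in $K$.*

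*Proof.* Apply Lemma 2 to the coordination game, for which $M=I$ and $g=0$. In this game $\ell_t$ converges almost surely to a random point $\ell_\infty$. The law of the last two coordinates of $\ell_\infty$ has at most countably many atoms. So we can place the origin within $R/2$ of the center of the given ball in such a way that $p(\ell_\infty)\ne0$ almost surely. Choose $r_1>0$ with $\mathbb P(\|p(\ell_\infty)\|>r_1)>1-\beta/2$.

Given $V$, $r_0$ and $\delta$, let $\delta'>0$ be small, as specified below. Choose $T\ge1/\delta'$ so large that $\delta_T\le\beta\delta'/2$ and, in the coordination game,

$$\mathbb P(\|p(\ell_T)\|>r_1)>1-\beta/2 . \tag{9}$$

This $T$ does not depend on $\epsilon$, because $\delta_T$ does not.

By Assumption 2, the law of each profile is jointly continuous in $\epsilon$ and the preceding profiles, which range over a compact set. By induction on the round, the law of the first $T$ profiles in $G_\epsilon$ converges weakly to their law in the coordination game as $\epsilon\to0$. The point $\ell_T$ is a jointly continuous function of $\epsilon$ and these profiles. The event in (9) is defined by an open condition, so (9) also holds in $G_\epsilon$ for small $\epsilon$. Together with (4) and Markov's inequality, this shows that with probability at least $1-\beta$,

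$$q_T\in K\qquad\text{and}\qquad\textstyle\sum_{t\ge T}\|\xi_t\|\le\delta' .$$

Work on this event, and let $t^*\le\infty$ be the first round $t\ge T$ with $\|p(\ell_t)\|<r_0$. The map $q$ is $1$-Lipschitz, and

$$0\le\|p+y\|-\|p\|-\frac{\langle p,y\rangle}{\|p\|}\le\frac{\|y\|^2}{2\|p\|}.$$

Hence (4) and Lemma 3 give $\|\zeta_t\|\le\|\xi_t\|+r_0^{-1}(t+1)^{-2}$ for $T\le t<t^*$.

The corresponding side of the polygon has length at most $\theta_t\sup_{\|q\|\le2}\|V(q)\|+\|\zeta_t\|$. It contributes at most $\|\zeta_t\|+\theta_t\operatorname{Lip}(V)\|q_{t+1}-q_t\|$ to $\int\|\dot q-V(q)\|$. Since $\theta_t\le1/(t+1)$, each side length, the sum of the $\|\zeta_t\|$, and this integral are at most $C\delta'$ up to round $t^*$, where $C=C(V,r_0)\ge1$.

Take $\delta'=\delta/C$. The polygon up to $q_{t^*}$ is then a $\delta$-orbit from $K$, so it stays in $\{r\ge r_0\}$. Therefore $t^*=\infty$. Finally, $\sum_t\theta_t=\infty$ because $\sigma\ge\epsilon^3$. □

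In the next two proofs, $\phi:\mathbb R^{d-1}\to[0,1]$ is a smooth function that equals $1$ for $\|q\|\le R/6$ and vanishes for $\|q\|\ge R/4$. We also note that (4) and Kronecker's lemma give, almost surely in every $G_\epsilon$,

$$\frac1T\sum_{t\le T}\|x_{i,t+1}-\ell_t\|\to0,\qquad\frac1T\sum_{t\le T}t\|\xi_t\|\to0 . \tag{10}$$

### 6.5 PROOF OF THEOREM 1

Take the origin and $r_1$ from Lemma 4. Let $q^*=(0,R/8)$ and

$$V(q)=\phi(q)(q^*-q)-(1-\phi(q))q .$$

Where $\phi<1$ we have $\|q\|\ge\|q^*\|$, and hence $\langle q-q^*,q\rangle\ge\frac12\|q-q^*\|^2$. So $\langle q-q^*,V(q)\rangle\le-\frac12\|q-q^*\|^2$ everywhere. Also $V_r\ge-r$. Along a $\delta$-orbit from $K$, we therefore have

$$\|q(\tau)-q^*\|\le3e^{-\tau/2}+\int_0^\tau e^{-(\tau-\tau')/2}\|\dot q-V(q)\|\,d\tau',\qquad r(\tau)\ge r_1e^{-\tau}-\delta .$$

The integral is at most $\delta$, and it tends to $0$ as $\tau\to\infty$. Define $r_0>0$ by

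$$2r_0=\inf_{\tau\ge0}\max\{r_1e^{-\tau},\ R/8-3e^{-\tau/2}\},$$

and take $\delta=r_0$. Then every $\delta$-orbit from $K$ stays in $\{r\ge r_0\}$, and every infinite one converges to $q^*$.

By Lemma 4, for small $\epsilon$ we have $\|\ell_t\|=\|q_t\|\to R/8$ with probability at least $1-\beta$. Since $x^*=0$, the first claim follows from (10). For the second claim, use

$$\Big\|\ell_T-\frac1T\sum_{t\le T}\ell_t\Big\|=\Big\|\frac1T\sum_{t<T}t(\ell_{t+1}-\ell_t)\Big\|\le\sup\|g\|+\frac1T\sum_{t<T}t\|\xi_t\| .$$

Take $\epsilon$ so small that $\sup\|g\|\le R/40$, and apply (10) again. □

### 6.6 PROOF OF THEOREM 2

The last claim is (10). For (5), we use the radius $r$ as a clock. While $r$ is large, $z$ is driven to a fixed starting point. Once $r$ is small, $z$ follows $v$.

Take the origin and $r_1$ from Lemma 4. Choose smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that:

- $\chi_1=0$ on $(-\infty,3]$ and $\chi_1=1$ on $[4,\infty)$;
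- $\chi_2=1$ on $(-\infty,2]$ and $\chi_2=0$ on $[3,\infty)$.

Put $\tau_0=\int_0^{\log4}\chi_2(1+2e^{-\tau})\,d\tau$. Translate the domain of $v$ so that its flow takes $0$ to $z^\circ$ in time $\tau_0$. This translation is absorbed into $\pi$. Let $b\ge1$ be such that $v$ vanishes outside the ball of radius $b$. For a small $a>0$, define

$$V_0(z,r)=\big(-2\chi_1(r/a)\,z+a\,\chi_2(r/a)\,v(z/a),\ \ a-r\big),\qquad V=\phi V_0-(1-\phi)q .$$

We take $a<r_1/4$ so small that $\|q\|\le R/6$ on the set $\{\|z\|\le(b+1)a,\ 0\le r\le4a\}$.

**Exact orbits.** Consider an orbit of $V$ starting in $K$. While $r\ge4a$, we have

$$\dot z=-(1+\phi)z,\qquad-r\le\dot r\le-\tfrac34r .$$

This phase ends at a time between $\log\frac{r_1}{4a}$ and $\frac43\log\frac1{2a}$. During it, $\phi=1$ from the time $\tau_1=\frac43\log\frac{12}R$ onward. So, for small $a$, at the end of the phase

$$\|z\|\le2e^{\tau_1}(4a/r_1)^2=\mathcal O(a^2).$$

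Next $r$ falls from $4a$ to $3a$ in time $\log\frac32$, and $\|z\|$ does not increase. Then $r$ falls to $3a/2$ in time $\log4$, while $z/a$ moves along the flow of $v$ for a total flow time $\tau_0$.

Thus, at a time $\tau^*$ that is bounded uniformly over $K$, the orbit has $r=3a/2$, $\|z\|\le ba$, and $z/a=z^\circ+\mathcal O(a)$. Fix $a$ so that this last error is at most $\beta/3$.

**Perturbed orbits.** By Grönwall's inequality, there is $\delta\le\beta a/8$ such that every $\delta$-orbit from $K$ stays within $\beta a/8$ of the corresponding exact orbit up to time $\tau^*$.

After $\tau^*$, the $\delta$-orbit remains in the set $\{\|z\|\le(b+1)a,\ a/2\le r\le2a\}$, on which $V=(a\,v(z/a),\,a-r)$. Indeed, in this set $r$ relaxes towards $a$, so it stays in $[7a/8,7a/4]$. Moreover, when $\|z\|\ge ba$, only the perturbation moves $z$, so $\|z\|\le(b+\frac14)a$.

Hence Lemma 4 applies with $r_0=a/2$. Let $\pi(s)=z/a$, and let $q_{t_0}$ be the first vertex of the polygon after time $\tau^*$. Then $t_0\ge1/\delta\ge1/\beta$, and

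$$\|\pi(\ell_{t_0})-z^\circ\|\le\beta/3+\beta/8+\delta/a\le\beta .$$

For $t\ge t_0$ we have $\|\ell_t\|\le R/6$, so $\theta_t=\epsilon^3/(t+1)$. The sum in (5), with $\sigma=\epsilon^3$, is therefore at most $\sum_{t\ge t_0}\|\zeta_t\|/a\le\beta$. □

### 6.7 PROOF OF THEOREM 3

**Property 1.** The algorithm is $C_0\lambda_t$-mean-based by construction. The set $K_t$ is a sublevel set of a convex function at a level strictly above its minimum. It therefore varies continuously with $\bar f_t$ in the Hausdorff metric, and so the algorithm is continuous.

**Property 3.** First consider the iteration (6) with $\mathcal X_i$ in place of $K_t$. In this part, implied constants depend only on $L_1$, $B$ and $D$. Let $y_t\in\mathcal X$ be the unique point satisfying

$$\langle F(y_t)+\lambda_t(y_t-x_1),x-y_t\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{11}$$

Taking $x=x^*$ and using (1) gives $\|y_t-x^*\|\le D\lambda_t/m$.

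For $u\le t$, test (11) at round $u$ with $y_t$ and at round $t$ with $y_u$, and add. Monotonicity gives $\lambda_u\|y_t-y_u\|^2\le(\lambda_u-\lambda_t)\langle y_t-x_1,y_t-y_u\rangle$. Hence

$$\|y_t-y_u\|\le D(1-\lambda_t/\lambda_u)\le2D\sqrt{\lambda_t}\,\log(t/u). \tag{12}$$

The update in round $t$ fixes $y_t$. Its squared Lipschitz constant is at most $1-2\eta_t\lambda_t+\eta_t^2(L_1+1)^2$. So, for all $t$ beyond a threshold depending only on $L_1$,

$$\|x_{t+1}-y_{t+1}\|\le(1-\eta_t\lambda_t/2)\|x_t-y_t\|+2D/t .$$

Induction gives $\|x_t-y_t\|=\mathcal O(t^{-1/4})$, which is the claimed bound for this iteration.

It remains to show that the constraint $K_t$ never binds. Fix $u\le t$ and $z_i\in\mathcal X_i$, and put $z=(z_i,y_{-i,t+1})$. By smoothness and convexity of $f_{i,u}$,

$$\begin{aligned}
f_{i,u}(x_{i,t+1})-f_{i,u}(z_i)&\le\langle F_i(x_u),x_{i,t+1}-z_i\rangle+\tfrac{L_1}2\|x_{t+1}-x_u\|^2\\
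&\le\langle F(y_u),y_{t+1}-z\rangle+\tfrac{L_1}2\|y_{t+1}-y_u\|^2+\mathcal O(u^{-1/4}).
\end{aligned}$$

By monotonicity and (11),

$$\langle F(y_u),y_{t+1}-z\rangle\le\langle F(y_{t+1}),y_{t+1}-y_u\rangle+\langle F(y_u),y_u-z\rangle\le2D^2\lambda_u .$$

Averaging over $u\le t$ and using (12), we obtain

$$\bar f_{i,t}(x_{i,t+1})-\bar f_{i,t}(z_i)\le\frac1t\sum_{u\le t}\mathcal O\Big(\lambda_u+\lambda_t\log^2\frac{t+1}u+u^{-1/4}\Big)=\mathcal O(\lambda_t).$$

Let $C_0>0$ be the constant in this bound. Then $x_{i,t+1}\in K_t$ in every round, so the iteration coincides with (6).

**Property 2.** Split the rounds up to $T$ into consecutive blocks. The block that follows round $t$ has length $n=\max\{1,\lfloor ct\lambda_{2t}\rfloor\}$, where $c=\min\{1,C_0/(2BD)\}$. The last block may be shorter. There are $\mathcal O(\log^3T)$ blocks.

For a given block, let $z$ minimize $\bar f_{t+n}$. If $n>1$, then for every round $u$ of the block the oscillation of $\bar f_u-\bar f_{t+n}$ is at most $2BDn/t\le C_0\lambda_u$. Hence $z\in K_u$ throughout the block, and this is trivial if $n=1$. The standard bound for projected gradient descent (Zinkevich, 2003) then shows that the regret against $z$ on the block is at most

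$$\frac{D^2}{2\eta_{t+n}}+\sum_{u=t+1}^{t+n}\Big(\frac{\eta_u(B+D)^2}2+\lambda_uD^2\Big).$$

By the be-the-leader inequality (Kalai & Vempala, 2005), the total loss of these block comparators is at most that of the best fixed action. Summing over the blocks bounds the regret by

$$\mathcal O\Big(\sqrt T\log^3T+\sum_{u\le T}\lambda_u\Big)=\mathcal O(T/\log^2T).\qquad\square$$

### 6.8 PROOF OF THEOREM 4

Let $\varphi(x)=\sum_i\varphi_i(x_i)$ and $w(x)=(w_i(x_{-i}))_i$, so that $F=\nabla\varphi+w$. By (1), $\varphi$ is $m$-strongly convex, and $w$ is Lipschitz because $F$ is.

Put $a_t=\frac1t\sum_{u\le t}w(x_u)$. The profile $y_t$ of the agents' best actions in hindsight minimizes $\varphi+\langle a_t,\cdot\rangle$ over $\mathcal X$. By (2), the error $e_t=\|x_{t+1}-y_t\|$ satisfies $\mathbb Ee_t\le\sqrt{2N\gamma_t/m}$. Hence $\sum_te_t/t<\infty$ almost surely.

Define

$$\Lambda(a)=\varphi(x^*)+\langle a,x^*\rangle-\min_{x\in\mathcal X}\{\varphi(x)+\langle a,x\rangle\}\ge0 .$$

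This function has a $(1/m)$-Lipschitz gradient, and $\nabla\Lambda(a_t)=x^*-y_t$. Optimality of $y_t$ gives $\langle\nabla\varphi(y_t)+a_t,x^*-y_t\rangle\ge0$. Therefore

$$\langle x^*-y_t,w(x_{t+1})-a_t\rangle\le\langle F(y_t),x^*-y_t\rangle+\mathcal O(e_t)\le-m\|y_t-x^*\|^2+\mathcal O(e_t).$$

Since $a_{t+1}-a_t=(w(x_{t+1})-a_t)/(t+1)$, it follows that

$$\Lambda(a_{t+1})\le\Lambda(a_t)-\frac{m\|y_t-x^*\|^2}{t+1}+\mathcal O\Big(\frac{e_t}t+\frac1{t^2}\Big).$$

Summing shows that $\sum_t\|y_t-x^*\|^2/t<\infty$ almost surely. As $e_t$ is bounded, we also have $\sum_t\|x_t-x^*\|^2/t<\infty$ almost surely. Kronecker's lemma completes the proof. □
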